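\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Faster least squares without correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsu, Shi, and Sun showed that least squares regression with $n$ unordered responses in constant dimension $d$ can be solved within a factor $1+\epsilon$ in time $(n/\epsilon)^{O(d)}$. This article lowers the exponent of $n$ and identifies an obstacle to lowering it much further. First, a deterministic scheme with exponent $d$ is given; the best earlier deterministic exponent is $2d-2$. Next, a randomized scheme with exponent $d-1+O(1/d)$ is obtained by estimating the costs of many candidate solutions at once, without sorting. Finally, it is shown that a constant-factor approximation with exponent below $d-2$, or an exact algorithm with exponent below $2d-2$, would beat exhaustive search by an exponential factor for Max-SAT with polynomially many clauses of unbounded width.
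\end{abstract}

\section{Introduction}

Suppose we hold covariate vectors $x_1,\dots,x_n\in\R^d$ and responses $y_1,\dots,y_n\in\R$, but no record of which response belongs to which covariate. Fitting a linear model then means solving
\begin{equation}\label{eq:ls}
\opt := \min_{w\in\R^d,\ \Pi}\ \|Xw-\Pi^\top y\|^2 ,
\end{equation}
where $X$ has rows $x_i^\top$, the matrix $\Pi$ ranges over permutation matrices, and the norm is Euclidean. We study the worst-case running time of this problem.

Throughout, $d$ is a constant on which $O(\cdot)$ may depend, and the entries of $X$ and $y$ are $L$-bit integers. The notation $\tO(\cdot)$ also hides factors polynomial in $L$ and $\log(n/\epsilon)$.

\paragraph{Prior works.}
Pananjady, Wainwright, and Courtade~\cite{PWC} solve \eqref{eq:ls} by sorting when $d=1$ and prove it NP-hard when $d$ is part of the input. Hsu, Shi, and Sun~\cite[Theorem 2]{HSS} give a $(1+\epsilon)$-approximation in time $(n/\epsilon)^{O(d)}$. They guess the responses of a few rows, place a net around the resulting fit, and sort once per net point. Their analysis yields the bound $\tO(n^{5d+1}\epsilon^{-d/2})$. They also point out that a result on volume sampling~\cite{DW} allows one to use only $d$ rows. Trying all sets of $d$ rows gives time $\tO(n^{2d+1}\epsilon^{-d/2})$, and sampling the set gives $\tO(n^{d+1}\epsilon^{-d/2})$. The last bound is not stated there, but we regard it as known. We also regard as known an exact algorithm with running time $\tO(n^{2d-2})$ for $d\ge2$, since it follows from standard methods of convex combinatorial optimization~\cite{OR}; see Appendix~\ref{app:exact}.

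We know of no better worst-case bounds. Later work includes a branch-and-bound method~\cite{PT}, an algebraic method for generic covariates~\cite{TPC}, and an $n^{O(d)}$-time net search for Gaussian data~\cite{LWX}. The related problem of maximizing the Euclidean norm over a zonotope was recently shown to be W[1]-hard in the dimension~\cite{Das,DJ}.

\paragraph{Contributions.}
We improve the approximation scheme of~\cite{HSS} and complement it with reductions.
\begin{enumerate}
\item We give a deterministic $(1+\epsilon)$-approximation in time $\tO(n^{d}\epsilon^{-d/2})$ (Theorem~\ref{thm:det}). For fixed $\epsilon$ and every $d\ge3$, this beats all of the bounds above, including the randomized one.
\item We give a randomized $(1+\epsilon)$-approximation in time $\tO(n^{d-1+125/d}\epsilon^{-d/2-22})$ (Theorem~\ref{thm:rand}). Its main ingredient estimates the cost of a one-dimensional matching from random polynomials of degree at most four, which can be evaluated in bulk by matrix multiplication.
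\item We reduce Max-SAT to \eqref{eq:ls} (Theorem~\ref{thm:lb}). Unless Max-SAT with $N$ variables and polynomially many clauses can be solved in time $2^{(1-\Omega(1))N}$, no constant-factor approximation has exponent below $d-2$, and the exponent $2d-2$ is optimal for exact solution.
\end{enumerate}

The first two results are unconditional. The second improves on the first only for large $d$ and is of theoretical interest. For approximation, a factor $n^{1+O(1/d)}$ remains between our upper and lower bounds.

\section{Deterministic approximation algorithm}\label{sec:det}

Let $F(w):=\min_\Pi\|Xw-\Pi^\top y\|$. The minimum is attained by matching the entries of $Xw$ and $y$ in sorted order. To \emph{refit} $w$ means to fix this permutation and solve the ordinary least squares problem for it. We assume that $y\ne0$ and that $X$ has rank $d$. If the rank is smaller, we delete dependent columns, and the algorithm of this section then meets both of our time bounds.

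For a fixed permutation, the least squares cost is a ratio of integer Gram determinants with denominator $\det(X^\top X)$. It is therefore zero or at least $(n4^L)^{-d}$. Choose powers of two with $r_{\max}\ge\|y\|$ and $r_{\min}^2<(n4^L)^{-d}$, and let $\mathcal R$ consist of the $\tO(1)$ powers of two in $[r_{\min},r_{\max}]$. Let $r_\star$ be the least $r\in\mathcal R$ with $r^2\ge\opt$. It is enough to find $w$ with
\begin{equation}\label{eq:goal}
F(w)^2\le\opt+\epsilon r_\star^2/4
\end{equation}
and refit it. Indeed, if $\opt>0$ then $r_\star^2<4\opt$. If $\opt=0$ then $r_\star=r_{\min}$, and the refitted cost must be zero.

By orthogonalizing the columns over the rationals and scaling them by powers of two, we may assume $I\preceq X^\top X\preceq4I$. Then $F$ is $2$-Lipschitz. For an optimal $w_\star$, the normal equations give $\|w_\star\|\le\|y\|$ and
\begin{equation}\label{eq:quad}
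F(w)^2\le\opt+4\|w-w_\star\|^2\qquad\text{for all }w.
\end{equation}

\subsection{Algorithm}

Set $\kappa:=d!/(16d)^d$ and $C:=\lceil4d/\kappa\rceil$. Let $\mathcal N_r$ be a grid of $O(\epsilon^{-d/2})$ points that forms a $(\sqrt\epsilon\,r/8)$-net of the ball of radius $(1+Cd)r$ about the origin. Algorithm~\ref{alg:det} repeatedly refines a grid and discards the points whose cost is large for the current scale.

\begin{algorithm}[h]
\caption{Deterministic scheme}\label{alg:det}
\begin{algorithmic}[1]
\STATE $W_{2r_{\max}}:=\{0\}$.
\FOR{$r\in\mathcal R$ in decreasing order}
\STATE $W_r:=\{w\in(r/d)\Z^d:\ \dist(w,W_{2r})\le2r,\ F(w)\le2r\}$.
\ENDFOR
\RETURN the refit of a minimizer of $F$ over $\bigcup_{r\in\mathcal R}(W_r+\mathcal N_r)$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:det}
For every $\epsilon\in(0,1)$, Algorithm~\ref{alg:det} returns a solution of cost at most $(1+\epsilon)\opt$ in time $\tO(n^d\epsilon^{-d/2})$.
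\end{theorem}

The task is to bound $|W_r|$. As in~\cite{HSS,DW}, a good solution is nearly determined by the responses of $d$ random rows. We use this fact to count solutions, and save one dimension because permutations preserve $\|y\|$.

Let $\nu_i$ be the power of two in $[\|x_i\|,2\|x_i\|)$, or zero if $x_i=0$. Draw $i_1,\dots,i_d$ independently with probabilities proportional to $\nu_i^2$. The matrix $U$ with rows $x_{i_l}^\top/\nu_{i_l}$ is called a \emph{frame}. It is \emph{well conditioned} if it is invertible and $\|U^{-1}\|_F\le C$.

Fix such a frame, a scale $r>0$, and an integer $1\le K\le n$. Let $Y_l$ consist of the integer multiples of $r$ within $(C+2)r$ of some $y_j/\nu_{i_l}$, so that $|Y_l|=O(n)$. Cut each $Y_l$ into $O(n/K)$ runs of at most $K$ consecutive elements. A \emph{box} is a product $B_1\times\dots\times B_d$ of runs. It is \emph{active} if its hull $\prod_l[\min B_l,\max B_l+r]$ meets the ellipsoid
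\[
\mathcal E:=\{Uw:\|Xw\|=\|y\|\}.
\]

\begin{lemma}\label{lem:cover}
Suppose $F(w)\le r$. With probability at least $1/C$, the frame is well conditioned and some point $\xi$ of an active box satisfies $\|U^{-1}\xi-w\|\le(1+Cd)r$.
\end{lemma}
\begin{proof}
Let $Z:=\sum_i\nu_i^2\in[d,16d]$. By Cauchy--Binet, $\E\det(U)^2=d!\det(X^\top X)/Z^d\ge\kappa$. The rows of $U$ have norm at most one, so all minors of $U$ have absolute value at most one. Hence $\det(U)^2\ge\kappa/2$ with probability at least $\kappa/2$, and in that case $\|U^{-1}\|_F\le d\sqrt{2/\kappa}\le C$.

Let $e=Xw-\Pi^\top y$ have norm $F(w)$. Then $\E\sum_le_{i_l}^2/\nu_{i_l}^2\le dr^2/Z\le r^2$, so this sum exceeds $4r^2/\kappa$ with probability at most $\kappa/4$. Thus, with probability at least $\kappa/4\ge1/C$, the frame is well conditioned and each $(Uw)_l$ is within $Cr$ of some $y_j/\nu_{i_l}$.

Since $\bigl|\|Xw\|-\|y\|\bigr|\le r$, there is $w'$ with $\|Xw'\|=\|y\|$ and $\|w'-w\|\le r$. Round the coordinates of $Uw'$ down to multiples of $r$ to obtain $\xi$. Then $\xi\in\prod_lY_l$, its box is active, and $\|U^{-1}\xi-w'\|\le C\sqrt d\,r$.
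\end{proof}

\begin{lemma}\label{lem:boxes}
There are $O((n/K)^{d-1})$ active boxes.
\end{lemma}
\begin{proof}
For $\sigma\in\{\pm1\}^d$, let $\mathcal E_\sigma$ be the part of $\mathcal E$ where the outer normal $g$ satisfies $\sigma_lg_l\ge0$ for all $l$. By convexity, no two points $\xi,\xi'\in\mathcal E_\sigma$ satisfy $\sigma_l(\xi'_l-\xi_l)>0$ for all $l$. Index the boxes by the positions of their runs, and partition the indices into $O((n/K)^{d-1})$ diagonals with direction $\sigma$. Hulls at least two steps apart on a diagonal are strictly separated in every coordinate. So at most two hulls per diagonal meet $\mathcal E_\sigma$. Now sum over $\sigma$.
\end{proof}

\begin{lemma}\label{lem:packing}
For every constant $c>0$ and every $r>0$, a $cr$-separated subset of $\{w:F(w)\le r\}$ has $O(n^{d-1})$ points.
\end{lemma}
\begin{proof}
The subset is bounded, hence finite. Take $K=1$. By averaging, one frame satisfies the conclusion of Lemma~\ref{lem:cover} for a $1/C$ fraction of the points. By Lemma~\ref{lem:boxes}, these points lie in $O(n^{d-1})$ balls of radius $(1+Cd)r$. Each ball holds $O(1)$ of them.
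\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We claim that $\dist(w_\star,W_r)\le r/2$ for all $r\ge r_\star$. This holds for $r=2r_{\max}$. Suppose it holds for $2r$, and let $w$ be the point of $(r/d)\Z^d$ nearest to $w_\star$. Then $\|w-w_\star\|\le r/2$, so $\dist(w,W_{2r})\le3r/2$ and $F(w)\le\sqrt{\opt}+r\le2r$. Hence $w\in W_r$, which proves the claim. The set $W_{r_\star}+\mathcal N_{r_\star}$ therefore has a point within $\sqrt\epsilon\,r_\star/8$ of $w_\star$, and \eqref{eq:quad} gives \eqref{eq:goal}. The time bound is proved next.
\end{proof}

\paragraph{Running time.}
Lemma~\ref{lem:packing} gives $|W_r|=O(n^{d-1})$. Each point of $W_r$ leads to $O(1)$ grid points at the next scale and to $O(\epsilon^{-d/2})$ net points. Each evaluation of $F$ takes time $\tO(n)$, and there are $\tO(1)$ scales.

\section{Randomized approximation algorithm}\label{sec:rand}

Algorithm~\ref{alg:det} spends a factor $n$ on sorting. We now remove most of it. Put $m:=\lceil\sqrt n\,\rceil$ and $Q:=m^{120}$.

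\subsection{Algorithm}

Algorithm~\ref{alg:rand} searches the active boxes directly. A box is a sum of two much smaller sets, and the following subroutine exploits this.

\begin{proposition}\label{prop:batch}
Fix $\zeta>0$. Given $r\in\mathcal R$ and sets $\mathcal A,\mathcal B\subset\mathbb Q^d$, each with at most $Q$ points of bit length $\tO(1)$, one can estimate $\min\{F(w)^2,4r^2\}$ to within $\epsilon r^2/16$ for all $w\in\mathcal A+\mathcal B$ simultaneously. The failure probability is at most $\delta$, and the time is $\tO(Q^{2+\zeta}\epsilon^{-22}\log(2/\delta))$.
\end{proposition}

\begin{algorithm}[h]
\caption{Randomized scheme}\label{alg:rand}
\begin{algorithmic}[1]
\STATE If $d\le125$, run Algorithm~\ref{alg:det} and stop.
\STATE Set $K:=\lceil Q^{1/\lfloor d/2\rfloor}\rceil$. If $K>n$ (so that $n=O(1)$), run Algorithm~\ref{alg:det} and stop.
\STATE Draw $3C$ frames and retain the well-conditioned ones.
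\FOR{$r\in\mathcal R$}
\STATE For every retained frame $U$, active box $B$, and $g\in\mathcal N_r$, compute the estimates of Proposition~\ref{prop:batch} on $g+U^{-1}B$.
\STATE Let $w_r$ be a point with the least estimate, if any point was examined.
\ENDFOR
\RETURN the best refit among $0$ and the $w_r$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:rand}
For every $\epsilon\in(0,1)$, Algorithm~\ref{alg:rand} runs in time $\tO(n^{d-1+125/d}\epsilon^{-d/2-22})$ and returns a solution of cost at most $(1+\epsilon)\opt$ with probability at least $2/3$.
\end{theorem}

We first prove Proposition~\ref{prop:batch}, starting with a problem about integers. Let $\bar y,\bar z\in\{0,\dots,M\}^n$ be sorted, and let $c:=\|\bar z-\bar y\|^2$. We know $\bar y$ and want to estimate $c$. For $s\in\{\frac12,\frac32,\dots,M-\frac12\}$, let $n_{\bar y}(s)$ and $n_{\bar z}(s)$ count the entries below $s$, and put $\Delta(s):=n_{\bar z}(s)-n_{\bar y}(s)$. A \emph{test} is a pair $(k,s)$ with $1\le k\le n$. Define
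\[
\theta(k,s):=k-\tfrac12-n_{\bar y}(s),\qquad u(k,s):=\frac{\Delta(s)}{\theta(k,s)},\qquad \omega(k,s):=2|\bar y_k-s|.
\]
We call the odd integer $\omega$ the weight of the test, and say that the test \emph{fires} if $u>1$.

If $s<\bar y_k$, then $\theta>0$ and the test fires exactly when $\bar z_k<s$. If $s>\bar y_k$, then $\theta<0$ and it fires exactly when $\bar z_k>s$. So the firing tests with index $k$ have total weight $(\bar z_k-\bar y_k)^2$. At position $s$, exactly $|\Delta(s)|$ tests fire. Writing $\Psi(s)$ for their total weight, we have $\sum_s\Psi(s)=c$.

The next lemma discards a few tests so that a power of $u$ can stand in for the indicator of firing. For $\eta\in(0,1/4]$, set
\[
J:=\lfloor\log_2n\rfloor+2,\qquad A:=24J/\eta,\qquad\gamma:=\eta/(8A).
\]

\begin{lemma}\label{lem:tests}
From $\bar y$ and $\eta$ alone one can construct, in time $\tO(n^2M^2)$, a multiset $\mathcal T$ of at most $2nM^2$ tests such that for every $\bar z$:
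\begin{enumerate}
\item[(a)] at most $c$ members have $u>1$;
\item[(b)] at least $(1-2\eta)c$ members have $u>1+\gamma$;
\item[(c)] $\sum_{\mathcal T}\min\{1,|u|^3\}\le16Ac$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $(k,s)$ \emph{regular} if, with $\ell:=|\bar y_k-s|/A$,
\[
\#\{j:|\bar y_j-s|\le t\}\le|\theta(k,s)|\,t/\ell\qquad\text{for all }0<t\le\ell.
\]
Only the values $t=|\bar y_j-s|$ need to be checked. Let $\mathcal T$ contain $\omega(k,s)$ copies of each regular test. Part (a) is immediate.

Consider a regular test with $\Delta=\Delta(s)\ne0$. Put $\tau:=\min\{1,|u|\}$ and $t:=\tau\ell/2$. At most $\tau|\theta|/2\le|\Delta|/2$ entries of $\bar y$ lie within $t$ of $s$. So at least $|\Delta|/2$ of the tests firing at $s$ have weight above $2t=\tau\omega/(2A)$. This shows that
\begin{equation}\label{eq:key}
\omega(k,s)\min\{1,|u(k,s)|\}\le4A\Psi(s)/|\Delta(s)|.
\end{equation}
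For fixed $s$, the values $\theta(k,s)$ are distinct elements of $\Z+\frac12$. Therefore
\[
\sum_k\min\{1,u(k,s)^2\}\le2|\Delta|+2\Delta^2\sum_{j\ge|\Delta|}(j+\tfrac12)^{-2}\le4|\Delta|.
\]
Combining this with \eqref{eq:key} and summing over $s$ proves (c).

For (b), note that $(0,x]$ contains at most $2x$ elements of $\Z+\frac12$. If $1<u\le1+\gamma$, then $\theta$ has the sign of $\Delta$ and $0<|\Delta|-|\theta|\le\gamma|\Delta|$. There are at most $2\gamma|\Delta|$ such tests at $s$. By \eqref{eq:key}, the regular ones have total weight at most $8A\gamma\Psi(s)=\eta\Psi(s)$.

It remains to show that the irregular firing tests have total weight at most $\eta c$. We use the covering argument behind the Hardy--Littlewood maximal inequality. Fix $k$ with $g:=|\bar z_k-\bar y_k|>0$. The tests with index $k$ fire at $g$ consecutive positions, along which $|\theta|$ is monotone. Split these positions into at most $J$ runs, on each of which $\vartheta\le|\theta|<2\vartheta$ for some $\vartheta$. For a run from $s_1$ to $s_2$, the interval $I:=(s_1-\frac12,s_2+\frac12)$ contains $|\theta(k,s_1)-\theta(k,s_2)|<\vartheta$ entries of $\bar y$.

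Each irregular $s$ in the run has a witness interval $[s-t,s+t]$, with $\frac12\le t\le g/A$, that contains more than $\vartheta tA/g$ entries of $\bar y$. If the witness leaves $I$, then $s$ is within $g/A$ of an endpoint of $I$. This accounts for at most $4g/A$ positions. From the other witnesses, select a minimal subfamily with the same union. It covers no point more than twice, so its radii sum to at most $2g/A$. A witness of radius $t$ contains at most $2t+1\le4t$ positions, so this accounts for at most $8g/A$ more. Every firing test with index $k$ has weight at most $2g$. The irregular ones thus have total weight at most $J\cdot(12g/A)\cdot2g=\eta g^2$. Summing over $k$ completes the proof.
\end{proof}

We now subsample $\mathcal T$, in the spirit of sketches for frequency moments~\cite{IW}. Given $H\ge1$, let $\lambda$ be the largest power of two such that
\[
\rho:=\lambda H^2\le\eta\gamma^2/(10^7A^4).
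\]
A \emph{trial} keeps each member of $\mathcal T$ independently with probability $\lambda$. For $p\in\{3,4\}$, let $S_p$ be the sum of $u^p$ over the kept members. Rounding each $\theta^{-p}$ to $O(\log(nM/\eta))$ bits gives a number
\begin{equation}\label{eq:poly}
\widetilde S_p=\sum_s a_{p,s}\bigl(n_{\bar z}(s)-n_{\bar y}(s)\bigr)^p,\qquad|\widetilde S_p-S_p|\le\gamma/2,
\end{equation}
whose coefficients $a_{p,s}$ do not depend on $\bar z$.

\begin{lemma}\label{lem:sketch}
The values $\widetilde S_3,\widetilde S_4$ from $O((\eta\rho)^{-2}\log(2/\delta))=\tO(\eta^{-20}\log(2/\delta))$ trials determine $\min\{c,H^2\}$ to within $4\eta H^2$, with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $p_3:=\Pr(\widetilde S_3>1+3\gamma/2)$ and $p_4:=\Pr(\widetilde S_4\ge3/4)$. By Hoeffding's inequality we may assume that the observed frequencies $\hat p_3,\hat p_4$ are within $\eta\rho$ of these. Output $H^2$ if $\hat p_4>33A\rho$, and output $\min\{\hat p_3/\lambda,H^2\}$ otherwise.

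Let $V_e:=\min\{1,|u_e|^3\}$ if $e\in\mathcal T$ is kept, and $V_e:=0$ if not. By (c), $\E\sum_eV_e\le\mu:=16A\lambda c$. Since $\min\{1,S_4\}\le\sum_eV_e$, part (b) and Markov's inequality give
\[
1-e^{-\lambda c/2}\le p_4\le2\mu.
\]
If $\hat p_4>33A\rho$, it follows that $c>H^2$ and the output is correct. Otherwise $p_4\le34A\rho\le1/2$, and hence $\lambda c\le136A\rho$.

In the second case, let $V'$ be the sum of all the $V_e$ except a largest one. Then $(V')^2\le\sum_{e\ne f}V_eV_f$, so independence gives $\Pr(V'\ge\gamma)\le\mu^2/\gamma^2$. Suppose $V'<\gamma$. Then all terms of $S_3$ other than the excepted one sum to less than $\gamma$ in absolute value. If some kept member has $u>1+\gamma$, it is the excepted one and $S_3>1+2\gamma$. If no kept member has $u>1$, then $S_3<1+\gamma$. By (a), (b), and $1-e^{-x}\ge x-x^2$,
\[
(1-2\eta)\lambda c-(\lambda c)^2-\mu^2/\gamma^2\le p_3\le\lambda c+\mu^2/\gamma^2.
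\]
Moreover, $(\lambda c)^2+\mu^2/\gamma^2\le257(A/\gamma)^2(136A\rho)^2\le\eta\rho$. Therefore
\[
(1-2\eta)c-2\eta H^2\le\hat p_3/\lambda\le c+2\eta H^2,
\]
which implies the claim.
\end{proof}

To evaluate \eqref{eq:poly} in bulk, we use rectangular matrix multiplication.

\begin{theorem}[Le Gall~\cite{LG}]\label{thm:mm}
For every $\zeta>0$, a $Q\times Q^{0.3}$ matrix and a $Q^{0.3}\times Q$ matrix can be multiplied with $O(Q^{2+\zeta})$ arithmetic operations.
\end{theorem}

This bound is attained by recursive use of a fixed bilinear algorithm, so intermediate numbers need only $O(\log Q)$ extra bits. The next lemma adapts the block decomposition used for dominance products~\cite{Mat} and threshold circuits~\cite{Wil}. Rectangular products are used in a similar way to remove a verification cost in~\cite{EG}.

\begin{lemma}\label{lem:eval}
Given thresholds $\tau_1,\dots,\tau_M$ and integer polynomials $P_1,\dots,P_M$ of degree at most four, all of bit length $\tO(1)$, the sums
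\[
\sum_{j=1}^MP_j\bigl(\#\{i:x_i^\top(a+b)<\tau_j\}\bigr),\qquad(a,b)\in\mathcal A\times\mathcal B,
\]
can be computed in total time $\tO(Q^{2+\zeta}+Q^2M/m^3)$.
\end{lemma}
\begin{proof}
Pad both sets to size $Q$. For each $i$, sort $\mathcal A$ by $x_i^\top a$ and cut it into $m^7$ blocks of equal size. First replace each $x_i^\top a$ by the least value in its block. Every count then becomes a linear function of the at most $m^9$ indicators that record the blocks containing $a$, with coefficients depending only on $b$. The whole sum is a polynomial of degree at most four in these indicators, with at most $m^{36}=Q^{0.3}$ multilinear monomials. Its coefficients for all $b$ are found in time $\tO(QMm^{36})$, and Theorem~\ref{thm:mm} evaluates it for all $(a,b)$.

Next we correct the errors. For each $(i,j,b)$, the replacement can change the comparison only for $a$ in one block, which binary search finds. So we can list at most $nMQ^2/m^7$ triples $(a,b,j)$ that include all wrong counts. For each distinct triple, compute the true and the altered count in time $\tO(n)$ and adjust the sum. This takes time $\tO(Q^2M/m^3)$.
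\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:batch}]
Let $\eta:=1/\lceil320/\epsilon\rceil$, $h:=\eta r/m$, and $H:=2m/\eta$, so that $hH=2r$. Let $t_1<\dots<t_M$ be the integers within $H$ of some $\lfloor y_k/h\rfloor$. Then $M=O(m^3/\eta)$. The map $\chi(z):=\#\{j:ht_j\le z\}$ is nondecreasing, and
\[
\min\{|\chi(z)-\chi(y_k)|,H\}=\min\{|\lfloor z/h\rfloor-\lfloor y_k/h\rfloor|,H\}.
\]
Let $\bar y$ and $\bar z$ be the sorted images of $y$ and $Xw$ under $\chi$. Then $h\min\{\sqrt c,H\}$ is within $h\sqrt n\le\eta r$ of $\min\{F(w),2r\}$, so their squares differ by at most $4\eta r^2$. Multiplying the estimate of Lemma~\ref{lem:sketch} by $h^2$ thus gives total error at most $20\eta r^2\le\epsilon r^2/16$.

Use the same trials for all $w$, with failure probability $\delta/Q^2$ for each $w$. Since $n_{\bar z}(j-\frac12)=\#\{i:x_i^\top w<ht_j\}$, Lemma~\ref{lem:eval} evaluates \eqref{eq:poly} after scaling by a power of two. Including the sampling, one trial takes time $\tO(Q^{2+\zeta}\eta^{-2})$.
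\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
The cases passed to Algorithm~\ref{alg:det} follow from Theorem~\ref{thm:det}. Otherwise, choose $\delta$ so that all estimates are accurate with probability at least $5/6$. Consider $r=r_\star$. By Lemma~\ref{lem:cover}, with probability at least $1-e^{-3}$ some examined point is within $\sqrt\epsilon\,r/8$ of $w_\star$. By \eqref{eq:quad}, its cost is at most $\opt+\epsilon r^2/16$. When both events hold,
\[
\min\{F(w_r)^2,4r^2\}\le\opt+3\epsilon r^2/16<4r^2,
\]
so $w_r$ satisfies \eqref{eq:goal}. The time bound is proved next.
\end{proof}

\paragraph{Running time.}
We have $K=O(n^{120/(d-1)})$ and $K^d\ge n$, so there are $O(n^{d-1})$ boxes in all. Each is tested for activity by minimizing and maximizing a convex quadratic in $d$ variables over its hull. Splitting the coordinates in half writes $g+U^{-1}B$ as a sum of two sets of sizes at most $K^{\lfloor d/2\rfloor}$ and $K^{\lceil d/2\rceil}$. It is thus covered by $O(K^d/Q^2)$ calls to Proposition~\ref{prop:batch}. By Lemma~\ref{lem:boxes}, the total time is
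\[
\tO\bigl((n/K)^{d-1}\cdot\epsilon^{-d/2}\cdot K^dQ^\zeta\epsilon^{-22}\bigr)=\tO\bigl(n^{d-1+120/(d-1)+60\zeta}\,\epsilon^{-d/2-22}\bigr).
\]
Since $120/(d-1)<125/d$, a small enough $\zeta$ gives the stated bound.

\section{Lower bounds on the running time}\label{sec:lb}

Say that \emph{Max-SAT admits a saving} if there is $\delta>0$ such that, for every constant $c$, Max-SAT with $N$ variables and at most $N^c$ clauses of arbitrary width can be solved in randomized time $O(2^{(1-\delta)N})$.

We avoid the exponential time hypothesis and its strong form, since a refutation was announced in October 2026~\cite{OAI}. Those hypotheses concern satisfiability for clauses of bounded width. We know of no saving in the sense just defined, and the following implication holds whether or not one exists.

\begin{theorem}\label{thm:lb}
Max-SAT admits a saving if either of the following holds for some fixed $d$, even with a randomized algorithm and only for inputs with $L=O(\log n)$.
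\begin{enumerate}
\item $d\ge3$, and \eqref{eq:ls} has an $n^\beta$-approximation in time $\tO(n^a)$, where $0<\beta<2$ and $a<(1-\beta/2)(d-2)$.
\item $d\ge2$, and \eqref{eq:ls} has a $(1+n^{-4})$-approximation in time $\tO(n^a)$, where $a<2d-2$.
\end{enumerate}
\end{theorem}

Suppose there is no saving. Letting $\beta\to0$ shows that every constant-factor approximation has exponent at least $d-2$. Part 2 shows that the algorithm of Appendix~\ref{app:exact} has the optimal exponent. It also shows that a scheme with running time $\tO(n^a\epsilon^{-b})$ has $a+4b\ge2d-2$. Hence $b\ge(d-2)/4$ whenever $a\le d$, as it is in our two schemes.

Both reductions encode assignments as integer points. For part 1, we choose rows so that the entries of $Xw$ have almost the same distribution for all $w$ on a sphere of dimension $d-2$. We then add fast oscillations to the rows, which cancel where $w$ encodes an optimal assignment. For part 2, we build a gadget with $2m$ rows whose cost is the squared distance to a set of about $m^2$ consecutive integers, up to scaling and an additive constant. Appendix~\ref{app:lb} contains the proofs.

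\appendix

\section{Exact solution by enumerating orders}\label{app:exact}

We recall the standard argument for $d\ge2$. The hyperplanes $x_i^\top w=x_j^\top w$, for $x_i\ne x_j$, cut $\R^d$ into open cones on which the sorted order of $Xw$ is constant. Some cone has $w_\star$ in its closure, and its permutation is optimal. Every cone meets $w_1=1$ or $w_1=-1$, and the arrangements in these two hyperplanes can be built in time $\tO(n^{2d-2})$~\cite{EOS}.

Traverse their cells by depth-first search while maintaining $X^\top\Pi^\top y$, which determines the least squares cost of $\Pi$. Crossing a hyperplane defined by $k$ pairs changes the ranks of at most $2k$ rows, and each hyperplane carries $O(n^{2d-4})$ facets. The total time is therefore $\tO(n^{2d-2})$.

\section{Proof of the running time lower bounds}\label{app:lb}

Notation in this appendix is independent of Sections~\ref{sec:det} and~\ref{sec:rand}, except for $X$, $y$, $F$, and $\opt$. We may assume $a\ge1$, since the algorithm outputs a permutation. A randomized algorithm is amplified by repeating it and keeping the cheapest solution.

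\subsection{Encoding formulas}

We first apply Schuler's width reduction~\cite{Sch}. We may assume that no clause mentions a variable twice. While some clause has more than $k:=\lceil\sqrt N\rceil$ literals, branch: either shorten it to its first $k$ literals, or set those literals to false. Shortening never lowers the number of clauses that an assignment violates, and preserves that number if one of the $k$ literals is true. So the optimum is the better of the two branch optima. A path has polynomially many steps, at most $\sqrt N$ of them of the second kind, so there are $2^{o(N)}$ leaves. It therefore suffices to treat formulas of width at most $k$.

The next encoding uses residues modulo distinct primes, a classical device (see, e.g.,~\cite{Pla}).

\begin{lemma}\label{lem:crt}
Fix $D\ge1$. Such a formula can be converted in time $2^{o(N)}$ into a function $\psi(\tau)=\sum_j\phi_j(\ell_j(\tau))$ on $\Z^D$, where $\ell_j$ is an integer linear form and $\phi_j\colon\Z\to\{0,1\}$ is periodic. The number of terms, the periods, and the coefficients are $2^{o(N)}$. The minimum of $\psi$ is the least number of violated clauses, and it is attained in $[0,R]^D$ for some known $R=2^{(1+o(1))N/D}$.
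\end{lemma}
\begin{proof}
Split the variables into $\lceil N/b\rceil$ blocks of size at most $b:=\lceil2\log_2N\rceil$. For large $N$, we can give each block its own prime $p\in[2^b,2^{b+1}]$. Distribute the primes evenly among the $D$ coordinates, with $p$ going to coordinate $i(p)$. Read the values of the block from the last $b$ bits of $\tau_{i(p)}\bmod p$. By the Chinese remainder theorem, every assignment arises in $[0,R]^D$ for $R$ as stated. For a clause, let $P$ be the product of the at most $k$ primes it involves. The residue of $\sum_{p\mid P}(P/p)\tau_{i(p)}$ modulo $P$ determines each of these $\tau_{i(p)}\bmod p$, and hence whether the clause is violated.
\end{proof}

\subsection{Large approximation factors}

Let $D:=d-2$. Choose $\delta\in(0,1/2)$ with $\alpha:=1-\beta/2-2\delta>a/D$. Let $n$ be the least even integer with $n^\alpha\ge\sqrt D\,R$, and put
\[
q:=\lceil1/\delta\rceil,\qquad T:=n^{-\delta},\qquad\Lambda:=n^{\alpha+\delta}.
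\]
Then $2^{o(N)}=n^{o(1)}$ and $T^q\le1/n$. For each integer $m_0$ between zero and the number of clauses, we construct an instance such that
\begin{equation}\label{eq:gap}
m_0=\min\psi\ \Rightarrow\ \opt\le n^{-1+o(1)},\qquad
m_0<\min\psi\ \Rightarrow\ \opt\ge n^{-1+\beta+2\delta-o(1)},
\end{equation}
where $\min\psi$ is taken over $\Z^D$. An $n^\beta$-approximation separates these cases. Trying $m_0=0,1,\dots$ finds $\min\psi$ in time $n^{a+o(1)}=2^{(a/(\alpha D)+o(1))N}$, which is a saving.

\paragraph{A trigonometric polynomial.}
Fourier expansion of each $\phi_j$ extends $\psi$ to a real trigonometric polynomial on $\R^D$. It has $n^{o(1)}$ terms, frequencies in $[-\pi,\pi]^D$, and Lipschitz constant at most some $\Gamma=n^{o(1)}$. Define
\[
p(\tau):=4(\psi(\tau)-m_0)^2+\Gamma^2\sum_{i=1}^D\sin^2(\pi\tau_i).
\]
In the first case of \eqref{eq:gap}, $p$ has a zero in $[0,R]^D$. In the second case, $p\ge1$ on all of $\R^D$: the first term is at least one if $\Gamma\dist(\tau,\Z^D)\le1/2$, and the second is at least one otherwise. Write $p(\tau)^q=\sum_{j=1}^Jc_je^{\ii\omega_j^\top\tau}$, where $J$ and all $|c_j|$ are at most $n^{o(1)}$, and $\|\omega_j\|=O(1)$.

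\paragraph{The instance.}
The product of $q$-point Gauss--Hermite rules is a finitely supported distribution on $\R^{D+1}$ whose moments up to degree $2q-1$ are those of the standard normal. For each $j$, take a rotated and scaled copy in which a fixed nonzero atom is moved to $(\omega_j,0)$, and mark that atom. Let $v$ be drawn from the uniform mixture of these $J$ copies and one unmodified copy. Atoms are treated as distinct even if their locations coincide. Then $\|v\|=O(1)$, and $\E(v^\top t)^l$ depends only on $\|t\|$ for each $l<q$.

Let $c(v)$ be a common positive multiple of $c_j$ at the $j$th marked atom, and zero at unmarked atoms. For any small constant $c_0>0$, we can arrange that $|c(v)|\le c_0$ and
\begin{equation}\label{eq:char}
\E\bigl[c(v)e^{\ii v^\top(\tau,\tau')}\bigr]=\kappa\,p(\tau)^q\quad\text{for all }(\tau,\tau')\in\R^D\times\R,\qquad\text{where }\kappa\ge n^{-o(1)}.
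\end{equation}

Let $f$ be the density proportional to $(1-x^2)_+^{q+1}$, let $G$ be its distribution function, and let $\varphi(x):=2f(2x)$. Put
\[
G_v(x):=G(x)+\Lambda^{-1}\varphi(x)\re\bigl(\ii c(v)e^{-\ii\Lambda x}\bigr).
\]
Its derivative is $f+\varphi\re(c(v)e^{-\ii\Lambda x})+O(c_0|\varphi'|/\Lambda)$. This is at least $f/2$ for small $c_0$, because $f$ is bounded below on the support of $\varphi$. So $G_v$ is a distribution function on $[-1,1]$, and integration by parts gives
\begin{equation}\label{eq:mode}
\int e^{\ii\Lambda x}\,dG_v(x)=c(v)/2+O(1/\Lambda).
\end{equation}

By the \emph{$k$ quantiles} of a distribution we mean those at levels $(j-\frac12)/k$ for $1\le j\le k$. Let $G_{\rm un}$ be the uniform distribution function on $[-2,2]$. The matrix $X$ has $n/2$ \emph{background} rows $(g,0)$, where $g$ runs over the $n/2$ quantiles of $G_{\rm un}$. For each atom $v$ it has $n_v$ rows $(g,v)$, where $g$ runs over the $n_v$ quantiles of $G_v$. Here $|n_v-n\Pr(v)/2|\le1$ and $\sum_vn_v=n/2$. The responses are the $n$ quantiles of
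\[
H(z):=\tfrac12G_{\rm un}(z)+\tfrac12\E\,G(z-Tv_{D+1}).
\]
For large $n$, this distribution is supported on $[-2,2]$. Its density there lies between $1/8$ and $O(1)$ and has total variation $O(1)$.

\paragraph{The case $m_0=\min\psi$.}
Take a zero $\tau\in[0,R]^D$ of $p$. Since $\|\tau\|\le\Lambda T$, we can append one coordinate to $\tau/\Lambda$ to get a vector $t$ of norm $T$. Let $w:=(1,t)$. The entries of $Xw$ lie in $[-2,2]$. There are $n^{o(1)}$ atoms, so the empirical distribution function of these entries is uniformly within $n^{-1+o(1)}$ of $\frac12G_{\rm un}(z)+\frac12\E\,G_v(z-v^\top t)$. Furthermore,
\[
\E\,G_v(z-v^\top t)=\E\,G(z-v^\top t)+\Lambda^{-1}\re\Bigl(\ii e^{-\ii\Lambda z}\,\E\bigl[c(v)e^{\ii\Lambda v^\top t}\varphi(z-v^\top t)\bigr]\Bigr).
\]
Expand $G$ and $\varphi$ about $z$ to degree $q-1$, with remainder $O(T^q)=O(1/n)$. By the moment property, the first term is $\E\,G(z-Tv_{D+1})+O(1/n)$. All derivatives of $p^q$ of order below $q$ vanish at $\tau$, so differentiating \eqref{eq:char} gives $\E[c(v)e^{\ii\Lambda v^\top t}(v^\top t)^l]=0$ for $l<q$. The second term is therefore $O(1/n)$.

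The empirical distribution function is thus within $n^{-1+o(1)}$ of $H$. Since $H'\ge1/8$ on $[-2,2]$, each sorted entry of $Xw$ is within $n^{-1+o(1)}$ of its response. This proves the first half of \eqref{eq:gap}.

\paragraph{The case $m_0<\min\psi$.}
Let $w=(s,t)$ be arbitrary. The background rows give $\|Xw\|\ge|s|\sqrt{n/2}$, while $\|y\|\le2\sqrt n$. So $F(w)^2=\Omega(n)$ if $|s|\ge4$. Choose a constant $s_0>0$ such that at most $n/4$ responses lie in $[-4s_0,4s_0]$. If $|s|\le s_0$, then at least $n/4$ background rows have residual at least $2s_0$, and again $F(w)^2=\Omega(n)$.

Otherwise put $\xi:=\Lambda/s$, so that $|\xi|=\Theta(\Lambda)$. Replacing a distribution on $[-2,2]$ by its $k$ quantiles changes its Fourier transform at a frequency of size $O(\Lambda)$ by $O(\Lambda/k)$. Hence \eqref{eq:mode} gives
\begin{align*}
\frac1n\sum_ie^{\ii\xi(Xw)_i}&=\tfrac14\E\bigl[c(v)e^{\ii\xi v^\top t}\bigr]+O(\Lambda^{-1}+\Lambda n^{-1+o(1)}),\\
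\frac1n\sum_ie^{\ii\xi y_i}&=O(\Lambda^{-1}+\Lambda/n).
\end{align*}
The error terms are $n^{-\Omega(1)}$. By \eqref{eq:char} and $p\ge1$, the two averages differ by at least $\kappa/8$. They also differ by at most $|\xi|F(w)/\sqrt n$, by Cauchy--Schwarz and the Lipschitz bound for $z\mapsto e^{\ii\xi z}$. So $F(w)^2\ge n^{1-o(1)}/\Lambda^2$, which is the second half of \eqref{eq:gap}.

\paragraph{Finite precision.}
The unmodified copy has identity covariance, so $\|X(0,t)\|\ge n^{1/2-o(1)}\|t\|$. Together with $\|Xw\|\ge|s|\sqrt{n/2}$ and $\|X(s,0)\|\le2\sqrt n\,|s|$, this gives $\|Xw\|\ge n^{1/2-o(1)}\|w\|$. Replace all data by multiples of $n^{-3}$, with error $O(n^{-3})$. Optimal vectors have norm at most $n^{o(1)}$ before and after this change, so $\sqrt{\opt}$ moves by $O(n^{-2})$ and \eqref{eq:gap} is preserved. The densities at all the quantiles are $\Omega(1/n)$, so bisection with $O(\log n)$-bit arithmetic constructs the instance in time $n^{1+o(1)}$. Scaling by $n^3$ makes it integral. This proves part 1. \qed

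\begin{remark}
Use only the unmodified copy, with $c\equiv0$. The same calculation gives $F(1,t)=O(n^{-1/2})$ on the whole sphere $\|t\|=n^{-\delta}$, and the singular values of $X$ are $\Theta(\sqrt n)$. After normalizing $X$, this yields $\Omega(n^{(1-\delta)(d-2)})$ separated points. So the exponent in Lemma~\ref{lem:packing} cannot be lowered below $d-2$, regardless of any complexity assumption.
\end{remark}

\subsection{High accuracy}

Now let $D:=d-1$ and write $\langle x\rangle:=\dist(x,\Z)$.

\paragraph{Squared distances to the integers.}
Let $\phi\colon\Z\to\{0,1\}$ have period $P$, and write $\phi''(x):=\phi(x+1)-2\phi(x)+\phi(x-1)$. On $\Z$, the function $e(x):=\langle x/P-\frac12\rangle^2$ satisfies $e''(x)=2/P^2-(2/P)\mathbf 1\{P\mid x\}$. Since $\phi''$ sums to zero over a period, the function
\[
x\mapsto\sum_{j=0}^{P-1}P\bigl(2-\phi''(j)\bigr)\,e(x-j)
\]
has second difference $2\phi''$. Being periodic, it equals $2\phi$ plus a constant. Its coefficients are nonnegative integers.

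Applying this to Lemma~\ref{lem:crt} gives a list of $2^{o(N)}$ affine forms $\lambda_j$, with repetitions, such that $\sum_j\langle\lambda_j(\tau)\rangle^2=2\psi(\tau)+E_0$ on $\Z^D$ for a known $E_0$. This sum is $\Gamma$-Lipschitz on $\R^D$ for some integer $\Gamma=2^{o(N)}$. Append $\Gamma^2$ copies of each coordinate function. Let $J$ be the length of the new list, and let $\Phi(t):=\sum_{j=1}^J\langle\lambda_j(t)\rangle^2$. If $\tau$ is an integer point nearest to $t$, at distance $\varrho$, then
\begin{equation}\label{eq:round}
\Phi(t)\ge\Phi(\tau)-\Gamma\varrho+\Gamma^2\varrho^2\ge2\psi(\tau)+E_0-\tfrac14 .
\end{equation}
Choose an even $m=2^{(1+o(1))N/(2D)}$ such that $|\lambda_j|\le m^2/2$ on $[0,R]^D$ for all $j$. Put $Z_m:=\Z\cap[-m^2/2,m^2/2]$.

\begin{lemma}\label{lem:gadget}
Consider the $2m$ values $x+\sigma$ and $m\sigma$, for $\sigma\in\{\pm\frac12,\pm\frac32,\dots,\pm\frac{m-1}2\}$. The least sum of squared differences in a matching of these values to the responses $\frac m2(2k-2m-1)$, $1\le k\le2m$, is
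\[
C_m+m\dist(x,Z_m)^2,
\]
where $C_m\le2m^5$ does not depend on $x$.
\end{lemma}
\begin{proof}
Let $z_1\le\dots\le z_{2m}$ be the values. Since $\sum_k(2k-2m-1)z_k=\sum_{i<j}|z_i-z_j|$, the cost is $\sum_iz_i^2-m\sum_{i<j}|z_i-z_j|$ plus a constant. The first sum is $mx^2$ plus a constant. The part of the second sum that depends on $x$ is $\sum_{\sigma,\sigma'}|x-(m\sigma'-\sigma)|$. Here $m\sigma'-\sigma$ runs once over the elements of $\Z+\frac12$ in $(-m^2/2,m^2/2)$. So this part has slope $2l$ wherever $l$ is the point of $Z_m$ nearest to $x$. The function $x^2-\dist(x,Z_m)^2$ has the same slopes, which proves the formula. At $x=0$, every residual has absolute value at most $m^2$, which bounds $C_m$.
\end{proof}

\paragraph{The instance.}
For each $j$, take two copies of the gadget with $x=\lambda_j(t)$. Add $j\Omega_1$ to all values and responses in one copy, and $-j\Omega_1$ in the other. Each value is affine in $t$, so it is the product of a row with $(1,t)$. Finally add an \emph{anchor} row $(\Omega_2,0)$ with response $\Omega_2$. Thus $n=4mJ+1$. The numbers $\Omega_1$ and then $\Omega_2$ will be sufficiently large fixed powers of $n$. All denominators divide twice the product of the primes used, which is $2^{O(N)}=\poly(n)$. So a common scaling makes the entries $O(\log n)$-bit integers.

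By Lemma~\ref{lem:gadget}, matching within gadgets at $w=(1,t)$ costs
\[
\Xi(t):=2JC_m+2m\sum_j\dist(\lambda_j(t),Z_m)^2\ \ge\ 2JC_m+2m\Phi(t),
\]
with equality on $[0,R]^D$. In particular, $\opt\le\min\Xi\le B^2$, where $B^2:=5Jm^5$.

Let $F_0(t)$ be the value of $F(1,t)$ with the anchor removed, and suppose $F_0(t)\le B$. Write the fitted values as $o+z$ and the responses as $o+y'$, where $o$ is the vector of offsets $\pm j\Omega_1$. Twin gadgets have opposite offsets, so $o$ is orthogonal to both $z$ and $y'$. From $\|o+z\|\le\|o+y'\|+B$ we obtain
\[
\|z\|^2\le\|y'\|^2+2B\|o+y'\|+B^2\le\poly(n)\,\Omega_1.
\]
For large $\Omega_1$, both $\|z\|$ and $\|y'\|$ are below $\Omega_1/2$, so sorting matches within gadgets. Hence $\min F_0^2=\min\Xi$.

Let $B'=\poly(n)$ bound $B$ and the absolute values of all data other than the anchor. Suppose $F(s,t)\le B$. Then one fitted value is within $B$ of $\Omega_2$, and all others have absolute value at most $2B'$. If the large value did not belong to the anchor, then $|s|\le2B'/\Omega_2\le1$. Another row of the same gadget differs from its row only in the first column, so that row would also have a large value, a contradiction. The anchor is therefore matched to $\Omega_2$, and $|s-1|\le B/\Omega_2$. It follows that $F(s,t)\ge F_0(t)-\sqrt n\,B'B/\Omega_2$. For large $\Omega_2$, this gives $\opt\ge\min\Xi-\frac12$.

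Together with \eqref{eq:round}, these bounds show that
\[
V-m\le\opt\le V,\qquad\text{where }V:=2JC_m+2mE_0+4m\min\psi.
\]
A $(1+n^{-4})$-approximation has additive error at most $5Jm^5/(4mJ)^4<m$. Its cost is thus within $m$ of $V$, and so determines the integer $\min\psi$. The total time is $n^{a+o(1)}=2^{(a/(2D)+o(1))N}$, which is a saving when $a<2d-2$. This proves part 2. \qed

\end{document}
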